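# A Factor-Four Ceiling and an All-or-Nothing Threshold for *multi-LRU-All* Caching in the Boolean Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much the *multi-LRU-All* policy of Giovanidis and Avranas can gain from coverage overlaps. We treat the exact dynamics, with no Che-like approximation. Cells are equal discs and caches start empty. Traffic follows the Independent Reference Model (IRM) with Zipf exponent below one, and the ratio $\alpha=K/F$ of memory to catalogue size is small.

On the infinite plane, with Poisson or lattice stations and mean coverage number $N$ up to order $\alpha^{-2}/\log(1/\alpha)$, the policy never beats a single LRU cache with $(4+\varepsilon)K+O(1)$ slots. The factor four is optimal. For arbitrary station positions the same ceiling holds for a time exponential in $F$.

On a finite torus, in contrast, the policy eventually stops missing whenever some placement with $K-1$ slots per station has no misses. For a lattice on a torus of generic side and large $K$, the long-run hit probability jumps from almost zero to exactly one at a critical value of $F/(NK)$. This value tends to $\sqrt{27}/(2\pi)$ as the torus grows. We also construct a network in which multi-LRU-All beats multi-LRU-One in the long run under IRM.

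## 1. Introduction

A wireless user covered by $m$ stations, each with $K$ memory slots, can reach up to $mK$ different objects. A central planner who knows the popularities can exploit much of this capacity. The *spatial multi-LRU* policies [1] try to do so using only the requests. After a miss, multi-LRU-One stores one replica, whereas multi-LRU-All stores a replica in every covering station.

The simulations in [1] suggest that both policies improve as coverage grows, and that -One is the better of the two under IRM. Our question is *how far the improvement of multi-LRU-All can go*.

Two effects compete. Every miss makes neighbouring inventories more alike. However, a hit causes no insertion, so a region with diverse inventories is shielded from further change. A bound on the hit probability must show that such regions do not take over. We find that, in a wide range of parameters, they do take over a finite network and do not take over the plane.

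### 1.1 Related Research

The closest work is [1] and its extended version [2]. These adapt the approximation of Che et al. [3] by means of a *Cache Similarity Approximation* (CSA). The resulting formula counts the recent requests in the union of the user's covering cells, whose area is estimated as at most $25/9$ times that of one cell. It therefore already suggests saturation, and our Lemma 2 makes that idea rigorous. The bound proved in [1] credits a user covered by $m$ stations with the $mK$ most popular objects, so it tends to one as coverage grows.

Leonardi and Neglia [4] and Neglia et al. [5] design improved per-request policies and analyse them under characteristic-time and exponentialisation approximations. The *all* rule in [4] lets each cache be studied in isolation. We keep the rule of [1], in which a hit at one station suppresses insertion at the others. Centralised placement is studied by Golrezaei et al. [6] and by Błaszczyszyn and Giovanidis [7]. To our knowledge, neither a ceiling nor a threshold has been proved for the exact multi-LRU-All dynamics in the Boolean model.

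We borrow several tools. Comparison with oriented percolation and the contour estimate are standard for particle systems [8, 9]. Measuring progress against a fixed solution is the idea behind Papadimitriou's random walk for satisfiability [10]. The constant $\sqrt{27}/(2\pi)$ comes from Kershner's covering theorem [11].

### 1.2 Contributions

All results concern equal disc cells and spatially homogeneous IRM traffic. Except for Theorem 2, they assume empty initial caches, a Zipf exponent $\gamma<1$ and small $\alpha$.

- **A sharp ceiling (Sec. 4).** Multi-LRU-All does no better than single-LRU with $(4+\varepsilon)K+O(1)$ slots. This holds until time $e^{cF}$ for any station positions. It holds forever on the plane for Poisson or lattice stations with $N\le c\,\alpha^{-2}/\log(1/\alpha)$. That range extends far beyond the order $1/\alpha$ at which static placements already serve almost every request.
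- **Eventual optimality (Sec. 5.1).** On a torus, multi-LRU-All reaches a placement without misses whenever one exists with one slot less per station.
- **A threshold (Sec. 5.2).** For a lattice on a torus of generic side, we locate the transition between these two behaviours up to a factor $(1+o(1))K/(K-1)$.
- **A counterexample (Sec. 5.3).** In a periodic network on a torus, the hit probability of -All tends to $1$, while that of -One stays below $\pi/4+o(1)$.

## 2. Cache Management Policies

Each station keeps an ordered list of at most $K\ge1$ objects. An *update* moves a stored object to the top. An *insertion* puts a new object on top and, if the list was full, evicts the bottom one. A request is a *hit* if some covering station holds the object, and a *miss* otherwise.

- **multi-LRU-All.** On a hit, every covering station that holds the object updates it, and nothing is inserted. On a miss, every covering station inserts the object.
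- **multi-LRU-One.** On a hit, at most one station updates, and nothing is inserted. On a miss, only the closest covering station inserts. The choice of updating station will not matter.

The policy is multi-LRU-All unless stated otherwise. An object that is not requested never rises in a list, and it drops one place at every insertion. This gives the following property.

**Flushing.** *If a station performs $K$ insertions during a time interval, then at the end it holds only objects requested in its cell during that interval.*

## 3. Network Model

### 3.1 Stations and coverage

The network lies on the plane or on the torus $\mathbb T_L=(\mathbb R/L\mathbb Z)^2$, with $L\ge20$. Let $B(y,r)$ denote a closed disc. Stations form a locally finite set of distinct points, and a station at $x$ covers $B(x,1)$.

As in [1], the main cases are a Poisson point process (PPP) of intensity $\lambda_b$ and an arbitrarily translated square lattice of edge $\eta=\lambda_b^{-1/2}$. For a lattice on the torus, $L/\eta$ is an integer. The mean coverage number is $N=\pi\lambda_b$.

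Let $\Xi(D,t)$ be the set of objects held at time $t$ by the stations located in $D$. The objects *visible* from $y$ are those in $\Xi(B(y,1),t)$. A placement is *perfect* if every object is visible from every location.

### 3.2 Spatial IRM traffic

Requests for object $j\in\{1,\dots,F\}$ form a Poisson process of intensity $a_j\,dy\,dt/\pi$ for $t>0$. These processes are independent of each other and of the stations. Thus a disc of radius $r$ receives requests at total rate $r^2$.

Caches are empty at all times $t\le0$. On the plane the dynamics are well defined, because over a short time interval the requests split into finite clusters that share no station. We write $\mathcal H_t$ for the history up to time $t$, including all station positions.

Popularities are $a_j\propto j^{-\gamma}$, with $0\le\gamma<1$ and $\sum_j a_j=1$. The normalising sum lies between $F^{1-\gamma}$ and $F^{1-\gamma}/(1-\gamma)$. Hence, for every object $j$ and every set $J$ of objects,

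$$
\frac{1-\gamma}{F}\le a_j\le\frac1j,\qquad \sum_{j\in J}a_j\le\frac{(|J|/F)^{1-\gamma}}{1-\gamma}. \tag{1}
$$

The hit probability at location $o$ and time $t$ is

$$
P_{hit}(o,t)=\sum_j a_j\,\mathbb P\big(j\in\Xi(B(o,1),t)\big).
$$

Throughout, $\varepsilon\in(0,1)$ is fixed. "Small $\alpha$" means that $\alpha=K/F$ is below a constant depending only on $\gamma$ and $\varepsilon$, and in Sec. 5.2 also on $L$. Since $F\ge1/\alpha$, the catalogue is then large.

We use two standard facts. First, a disc of radius $r$ has a *$\delta$-net*: a subset of at most $(1+2r/\delta)^2$ points that comes within $\delta$ of every point of the disc. Second, if $X$ is Poisson or a sum of independent Bernoulli variables, with mean $\mu\le\mu'$, then

$$
\mathbb P\big(X\le(1-\delta)\mu\big)\le e^{-\delta^2\mu/2},\qquad \mathbb P(X\ge2\mu')\le e^{-\mu'/3}. \tag{2}
$$

## 4. A Ceiling on the Hit Probability

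### 4.1 Single cache benchmark

Define

$$
H(M)=\sum_j a_j\big(1-e^{-a_jM}\big).
$$

An isolated LRU cache with $M\le F$ slots holds the objects of the last $M$ requests. Its steady-state hit probability therefore satisfies

$$
H(M)\le P_{hit}^{\,\text{single-LRU}}(M)\le\sum_{j\le M}a_j\le\frac{(M/F)^{1-\gamma}}{1-\gamma}. \tag{3}
$$

**Theorem 1.** *For $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $\alpha\le c$, multi-LRU-All started from empty caches satisfies*

$$
P_{hit}(o,t)\le H\big((4+\varepsilon)K+C\big) \tag{4}
$$

*at every location $o$, in each of the following cases:*

*(a) the stations are arbitrary, on the plane or a torus, and $0\le t\le e^{cF}$;*

*(b) the stations form a PPP or a square lattice on the plane, $N\le c\,\alpha^{-2}/\log(1/\alpha)$, and $t\ge0$ is arbitrary.*

*In case (b), if also $\gamma=0$, $K\ge C$, $N\ge C$ and $t\ge F$, then*

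$$
P_{hit}(o,t)\ge(4-\varepsilon)\alpha. \tag{5}
$$

By (3) and (4), the miss probability is at least $1-O(\alpha^{1-\gamma})$. For $\gamma=0$ we have $H(M)\le M/F$, so (5) shows that the factor four cannot be lowered.

### 4.2 General bounds for multi-LRU-All

Let $\sigma\in(0,1/100]$ be a constant, to be chosen in Lemma 2. We observe the network in steps of duration

$$
S=\sigma F/50 .
$$

Three notions are needed.

- A disc $D$ is *poor* at time $t$ if $|\Xi(D,t)|\le\sigma F$.
- A location is *$\beta$-exposed* at time $t$ if at least $\beta F$ objects are invisible from it.
- A request for $j$ at location $y$ and time $s>t$ is *certified from time $t$* if $j$ is invisible from $y$ at time $t$, and no request for $j$ falls in $B(y,2)\times(t,s)$.

A certified request is a miss, because a station covering $y$ can acquire $j$ only through a request in $B(y,2)$.

A set $U$ of diameter at most $2$ contains at most one certified request per object. Given $\mathcal H_t$, the number of certified requests in $U$ during any fixed later interval is therefore a sum of independent Bernoulli variables. It depends only on requests within distance $2$ of $U$.

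The first lemma says that exposed users make nearby stations poor.

**Lemma 1.** *Let $\beta\in(0,1/2]$ and $\kappa=\sigma\beta(1-\gamma)e^{-\sigma/\beta}/100$. Let $t\in\mathbb R$, and let $u\in(0,1]$ satisfy $\kappa uF\ge2K$. Let a disc $D=B(v,r)$ with $r\le3$, and sets $U_1,\dots,U_m\subset B(v,3)$, be determined by $\mathcal H_t$. Suppose that:*

- *each $U_l$ has diameter at most $2$ and area at least $\pi u$, and consists of locations that are $\beta$-exposed at time $t$;*
- *each station in $D$ covers the whole of some $U_l$.*

*Then $D$ is poor at time $t+S$, outside a failure event of conditional probability at most $(m+1)e^{-\kappa uF/8}$. Given $\mathcal H_t$, this event depends only on the requests in $B(v,5)\times(t,t+S]$.*

*Proof.* Suppose first that $t\ge0$. From each $y\in U_l$, at least $\beta F/2$ invisible objects have index above $\beta F/2$. By (1), their popularities lie between $(1-\gamma)/F$ and $2/(\beta F)$. The mean number of certified requests in $U_l\times(t,t+S]$ is thus at least

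$$
uS\cdot\frac{\beta F}{2}\cdot\frac{1-\gamma}{F}\cdot e^{-8S/(\beta F)}\ \ge\ \kappa uF .
$$

By (2), this number is below $K$ with probability at most $e^{-\kappa uF/8}$.

The number of all requests in $B(v,4)\times(t,t+S]$ has mean $16S\le\sigma F/2$. It exceeds $\sigma F$ with probability at most $e^{-\sigma F/6}\le e^{-\kappa uF/8}$.

Let failure be the union of these $m+1$ events. Without failure, every station in $D$ is flushed. Together they then hold only objects requested in $B(v,4)$ during the step, so $D$ is poor.

If $t<0$, the caches are empty at time $t$ and no flushing is needed. We then let failure be the last event alone. ∎

The second lemma turns a coarse bound on diversity into the sharp constant.

**Lemma 2.** *One can choose $\sigma$ and $C$, depending only on $\gamma$ and $\varepsilon$, so that the following holds for small $\alpha$. If*

$$
\mathbb P\big(|\Xi(B(o,3),t-S)|>50\sigma F\big)\le\alpha^2, \tag{6}
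$$

*then (4) holds. If moreover $\gamma=0$, $t\ge F$, $K\ge C$, and the stations form a PPP or lattice with $N\ge C$, then (5) holds.*

*Proof.* Put $\delta=\varepsilon/100$. Choose $\sigma\le\delta/50$ so small that

$$
\Big(1-\frac{(3\sqrt\sigma)^{1-\gamma}}{1-\gamma}\Big)e^{-\sqrt\sigma}\ge1-\delta .
$$

*Upper bound.* Let $t_0=\max(t-S,0)$ and $J=\Xi(B(o,3),t_0)$. Condition on a history $\mathcal H_{t_0}$ with $|J|\le50\sigma F$, and fix an object $j$.

Discard $J$, the object $j$, and all indices up to $\sqrt\sigma F$. At most $3\sqrt\sigma F$ objects are discarded, and every remaining object $i$ has $4a_iS\le\sqrt\sigma$. By (1),

$$
\sum_{i\notin J\cup\{j\}}a_ie^{-4a_iS}\ge1-\delta. \tag{7}
$$

Take a $\delta$-net $z_1,\dots,z_m$ of $B(o,1)$, and put $U_l=B(z_l,1-\delta)$. Every station covering $o$ covers some $U_l$. At time $t_0$, only objects of $J$ are visible from these sets.

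Consider the requests for objects other than $j$ that are certified from $t_0$. Let $A$ be the least $T\in[0,t-t_0]$ for which every $U_l\times[t-T,t]$ contains $K$ of them. If there is no such $T$, put $A=t-t_0$.

For $T\le t-t_0$, each of these counts has mean at least $(1-\delta)^3T$, by (7). With $T_0=K/(1-\delta)^4$, inequality (2) gives

$$
\mathbb P(A>T)\le me^{-\delta^2T/4}\quad(T\ge T_0),\qquad\text{so}\qquad \mathbb EA\le T_0+4m/\delta^2 .
$$

For small $\alpha$ we have $S\ge T_0$. The event that $t_0>0$ and no suitable $T$ exists then has probability at most $me^{-\delta^2S/4}\le\alpha^2$.

Outside this event, $j$ is visible from $o$ at time $t$ only if it was requested in $B(o,2)\times[t-A,t]$. This follows from flushing or from the empty start. Given $\mathcal H_{t_0}$, the variable $A$ is independent of the later requests for $j$. By Jensen's inequality, $j$ is therefore visible with conditional probability at most

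$$
1-e^{-4a_j\mathbb EA}+\alpha^2 .
$$

Summing over $j$ and using (6), we obtain

$$
P_{hit}(o,t)\le H\big((4+\varepsilon/2)K+C\big)+2\alpha^2 .
$$

The objects with $j>F/2$ alone give $H'(M)\ge(1-\gamma)^2e^{-2}/(2F)$ for $M\le F$. For small $\alpha$, adding $\varepsilon K/2$ to the argument of $H$ thus absorbs the term $2\alpha^2$. This proves (4).

*Lower bound.* For large $N$ and small $\alpha$, two things hold together with probability at least $1-\delta$: we have $|J|\le\delta F$, and every point of $B(o,1)$ is within $\delta$ of a station. Condition on such a history, and put $T=(1-\delta)K\le S$. For $j\notin J$, consider the following event:

- There is exactly one request for $j$ in $B(o,4)\times(t-S,t]$, and it lies in $B(o,2-2\delta)\times(t-T,t]$. Call its location $y$.
- The station closest to the midpoint of $o$ and $y$ has fewer than $K$ requests for other objects in its cell during $(t-T,t]$.

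That station covers both $o$ and $y$. The request is certified, so the station inserts $j$, and it still holds $j$ at time $t$. For large $K$, the event has probability at least

$$
\frac{4(1-\delta)^2T}{F}\,e^{-16S/F}\,\mathbb P\big(\mathrm{Poisson}(T)<K\big)\ge4(1-\delta)^5\alpha .
$$

Hence $P_{hit}(o,t)\ge4(1-\delta)^7\alpha\ge(4-\varepsilon)\alpha$. ∎

To prove Theorem 1, it remains to verify (6). In the next two subsections, $\kappa$ is the constant of Lemma 1 for $\beta=1/2$.

### 4.3 Arbitrary stations (exponentially long times)

*Proof of Theorem 1(a).* Take a square grid through $o$, with spacing between $0.95$ and $1$. For a grid point $v$, the disc $B(v,3)$ is covered by the unit discs around the $7\times7$ block of grid points centred at $v$.

If these $49$ discs are poor, then $B(v,3)$ holds at most $49\sigma F\le F/2$ objects. All of $B(v,2)$ is then $\frac12$-exposed. Apply Lemma 1 to $D=B(v,1)$, using discs of radius $\frac12$ around a $\frac12$-net of $D$. One step later $B(v,1)$ is poor, except with probability at most $26e^{-\kappa F/32}$.

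Start from the $49$ discs around $o$ at time $t-S$, and trace these requirements backwards to a nonpositive time, when every disc is poor. Since $S\ge1$ for small $\alpha$, this involves $O((t+1)^3)$ distinct pairs of a grid point and a step. The probability in (6) is therefore at most

$$
O\big((t+1)^3\big)\,e^{-\kappa F/32}.
$$

For $t\le e^{cF}$, with $c$ and $\alpha$ small, this is at most $\alpha^2$. ∎

### 4.4 PPP and lattice stations (all times)

Over longer times, diverse regions do appear. We show that poor regions invade them. The reason is that a user near the edge of a poor disc sees only a thin cap outside it, and that cap has too few slots to hold most of the catalogue.

*Proof of Theorem 1(b).* Put $b=5600/\kappa$. For small $\alpha$, choose $h\le1/400$ with $1/h$ an integer and

$$
b\,\alpha\log(1/\alpha)\le h^{3/2}\le2b\,\alpha\log(1/\alpha). \tag{8}
$$

In particular, $h^{-3}\le\alpha^{-2}$. Take $o$ as the origin.

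Call $v\in\mathbb Z^2$ *regular* if every rectangle with sides $6h$ and $7\sqrt h$, centred in $B(v,4)$ and of any orientation, contains at most $1/(4\alpha)$ stations. Appendix B shows that, with probability at least $1-163\alpha^3$, there is an infinite path $v_0=o,v_1,v_2,\dots$ of regular points with unit steps up or right. This is the only place where the upper bound on $N$ is used. Condition on the stations and fix such a path.

**Growth of a poor disc.** Let $v$ be regular, and suppose that $B(v,r)$ is poor, where $2\le r\le3-h$. For each point $z$ of an $h$-net of $B(v,r+h)$, put

$$
U_z=B(z,1-h)\cap B(v,r-1+3h).
$$

There are at most $49h^{-2}$ such sets, and every station in $B(v,r+h)$ covers one of them.

We first bound their area. The two radii sum to $r+2h$, and the centres are at distance at most $r+h$. The area is smallest at distance $r+h$. There the intersection contains the lens formed by two discs of radius $\frac12$ whose centres are $1-h$ apart. This lens contains a rhombus with diagonals $h$ and $\sqrt{2h-h^2}\ge\sqrt h$. So $U_z$ has area at least $h^{3/2}/2$, and we may take $u=h^{3/2}/7$.

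Next we check exposure. Let $y\in U_z$ and $d=|y-v|\le r-1+3h$. Suppose that a point $y+w$, with $|w|\le1$, lies outside $B(v,r)$. Then $d>r-1\ge1$. With $e=(y-v)/d$ we have $r^2<d^2+2d\langle w,e\rangle+1$, so

$$
\langle w,e\rangle>1-\frac{(d+1-r)(d+1+r)}{2d}\ge1-6h .
$$

Thus $B(y,1)\setminus B(v,r)$ lies in a cap of depth $6h$. This cap fits in a $6h\times7\sqrt h$ rectangle centred in $B(v,4)$. By regularity, at most $\sigma F+K/(4\alpha)\le F/2$ objects are visible from $y$.

By (8), $\kappa uF\ge800K\log(1/\alpha)$, so Lemma 1 applies. One step later $B(v,r+h)$ is poor, outside a failure event of conditional probability at most

$$
p_1=50h^{-2}\alpha^{100}.
$$

**Comparison with oriented percolation.** Divide the time before $t-S$ into epochs of $1/h$ steps, numbered $0,1,2,\dots$ backwards from $t-S$. To the site $(i,k)\in\mathbb Z_+^2$ attach the centre $v_i$ and the epoch $i+k$.

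Call this site *closed* if, for some step $l\in\{0,\dots,1/h-1\}$ of its epoch, counted forwards, the disc $B(v_i,2+lh)$ is poor at the start of the step and the corresponding failure event occurs. Otherwise call it *open*. At an open site, if $B(v_i,2)$ is poor when the epoch begins, then $B(v_i,3)$ is poor when it ends.

Suppose that an infinite up-right path of open sites starts at $(0,0)$. Far along it the epochs lie at negative times, when every disc is poor. The disc $B(v_i,2)$ is contained in both $B(v_i,3)$ and $B(v_{i+1},3)$. Following the path back to $(0,0)$, we conclude that $B(o,3)$ is poor at time $t-S$.

It remains to find such a path. Let $W$ be a finite set of sites. Choose $W'\subset W$ with $|W'|\ge|W|/20$ and all first coordinates congruent modulo $20$. There are $h^{-|W'|}$ ways to name a failing step for each site of $W'$.

Two distinct sites of $W'$ with the same epoch have centres at distance at least $20/\sqrt2>10$. By Lemma 1, their failures in a common step are conditionally independent given the past. Conditioning successively on the starts of the steps gives

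$$
\mathbb P(\text{all sites of }W\text{ are closed})\le(p_1/h)^{|W'|}\le\alpha^{60|W'|}\le\alpha^{3|W|}.
$$

By Lemma 3 in Appendix A, the open path exists with probability at least $1-163\alpha^3$. The probability in (6) is therefore at most $326\alpha^3\le\alpha^2$, for every $t$. Lemma 2 gives (4) and (5). ∎

## 5. Finite Networks and Comparison

### 5.1 Convergence to a perfect placement

The time restriction in Theorem 1(a) cannot be removed. Inserting in all covering stations has one advantage: whichever station ought to store the missed object is certain to receive it.

**Theorem 2.** *Consider any finite set of distinct stations on $\mathbb T_L$, any positive popularities and any initial inventories. Suppose that a perfect placement exists with at most $K-1$ objects per station. Then multi-LRU-All with $K$ slots almost surely reaches a perfect placement and keeps it. In particular, $P_{hit}(o,t)\to1$ as $t\to\infty$, for every $o$.*

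*Proof.* The ordered lists form a finite Markov chain. In a perfect state there are no misses, so the inventories no longer change. It suffices to show that a perfect state can be reached from every state with positive probability.

Fix a perfect reference placement with at most $K-1$ objects per station. Call a stored copy *correct* if the reference placement has that object at that station. We show that, from any imperfect state, the number of correct copies can be increased.

In an imperfect state, some object $j$ is invisible on a nonempty open set. Choose $y$ in this set, on no cell boundary. Let $x_1,\dots,x_m$ be the stations covering $y$. The reference placement stores $j$ at one of them.

Work in planar coordinates around $y$. Choose a unit vector $e$, and number the stations, so that

$$
\langle x_1,e\rangle<\dots<\langle x_m,e\rangle .
$$

The point $x_k+e$ is at distance greater than $1$ from $x_1,\dots,x_{k-1}$. Near it there is therefore a nonempty open set $Z_k$ covered by $x_k$ and by none of $x_1,\dots,x_{k-1}$.

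For $k=1,\dots,m$ in turn, let each object with a correct copy at $x_k$ be requested from $Z_k$. These requests are hits, so no inventory changes. They bring the correct copies to the top of the list at $x_k$, and they leave the lists at $x_1,\dots,x_{k-1}$ untouched. A station has at most $K-1$ correct copies. Hence, at the end, every full station among $x_1,\dots,x_m$ has an incorrect copy at the bottom.

Now let $j$ be requested close to $y$. This is a miss. It evicts no correct copy and creates at least one.

The whole sequence has positive probability. Since the number of correct copies is bounded, finitely many repetitions lead to a perfect state. ∎

The spare slot cannot be dropped in general. Take $K=1$, $F=2$ and a fine lattice, on which a perfect placement exists. Right after any miss, the other object is invisible from the location of that miss. So, from empty caches, the policy never reaches a perfect state.

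### 5.2 Hit probability versus coverage number

Let $n_L$ be the least number of closed unit discs that cover $\mathbb T_L$, and put

$$
\theta_L=\frac{L^2}{\pi n_L}.
$$

Kershner [11] proved that the least number of unit discs covering a square of side $L$ is $(2/\sqrt{27}+o(1))L^2$. A cover of the square gives a cover of the torus, and a cover of the torus repeats to cover arbitrarily large squares. Hence

$$
\theta_L\to\frac{\sqrt{27}}{2\pi}\approx0.827\qquad(L\to\infty).
$$

Let $\rho_n$ be the least radius with which $n$ equal closed discs cover the torus of side one. Call $L$ *generic* if $L\rho_n\ne1$ for all $n$. Only countably many values are excluded.

**Theorem 3.** *Fix a generic $L\ge20$, $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. For a square lattice on $\mathbb T_L$, empty initial caches and small $\alpha$, the following hold at every location $o$.*

*(i) If $F\le(1-\varepsilon)\,\theta_LN(K-1)$, then $P_{hit}(o,t)\to1$ as $t\to\infty$.*

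*(ii) If $F\ge(1+\varepsilon)\,\theta_LNK$, then (4) holds for all $t\ge0$. In particular, $P_{hit}(o,t)=O(\alpha^{1-\gamma})$.*

*Proof of (i).* Since $L$ is generic, $n_L$ discs of some radius $\rho<1$ cover the torus. Divide it into $m^2$ squares of side $\delta=L/m$, with $\rho+2\delta\le1$. Let $Q$ be the set of at most $n_L$ squares that contain the centres of these discs. Any choice of one station in each square of $Q$ covers the torus. The same holds for each of the $m^2$ grid translates of $Q$.

Assign the objects to the translates, at most $\lceil F/m^2\rceil$ to each. An object is to be stored once in every square of its translate. Each square must then store at most $n_L\lceil F/m^2\rceil$ objects.

As $\alpha\to0$, both $F$ and $N\ge1/(\theta_L\alpha)$ tend to infinity. Each square then contains $(1+o(1))\,n_L\theta_LN/m^2$ stations. By the hypothesis, $K-1$ slots per station suffice, and Theorem 2 applies. ∎

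*Proof of (ii).* We show that every state gives rise to a poor disc, which then spreads over the torus.

The network has $n_L\theta_LNK\le n_LF/(1+\varepsilon)$ slots. In every state, at least $\varepsilon F/2$ objects therefore have fewer than $n_L$ copies. The area left uncovered by $n_L-1$ unit discs is a positive continuous function of their centres, so it has a minimum $w>0$.

Averaged over locations, the fraction of invisible objects is thus at least $2\beta$, where $\beta=\varepsilon w/(4L^2)$. It follows that at least a fraction $\beta$ of the torus is $\beta$-exposed.

Divide the torus into $m^2$ squares of side $\delta=L/m\le1/10$, with a new choice of $m$. An annulus with radii $1-\delta$ and $1+2\delta$ contains $O(\delta N+\sqrt N+1)$ lattice points. Since $N\le1/(\theta_L\alpha)$, we can fix $m$ so that this number is at most $1/(4\alpha)$ for all small $\alpha$.

To the square with centre $v$ attach the disc $D_v=B(v,1-\delta)$. Every station in $D_v$ covers that square. Lemma 1 gives two implications, each failing with conditional probability at most $2e^{-c'F}$, where $c'=c'(\gamma,\varepsilon,L)>0$.

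- *Some $D_v$ is poor after one step, whatever the state.* Indeed, some square has $\beta$-exposed area at least $\beta\delta^2$. Use its exposed part as the set $U_1$.
- *If $D_v$ is poor, then one step later so is $D_{v'}$, for $v'=v$ and for the centre $v'$ of each side-adjacent square.* Indeed, a user in the square of $v'$ is within $2\delta$ of $v$. That user sees only stations in $D_v$ and in the annulus around it, hence at most $\sigma F+F/4\le F/2$ objects. Use the whole square as $U_1$.

Start at time $t-(m+2)S$. After $m+1$ steps all the discs $D_v$ are poor, except with probability $O(m^3e^{-c'F})\le\alpha^2$.

Every point of $B(o,3)$ is within $0.71$ of one of the $49$ points $o+(i,k)$ with $i,k\in\{-3,\dots,3\}$. Each of these points is within $\delta$ of the centre of a square. So $49$ of the discs $D_v$ cover $B(o,3)$. This proves (6), and Lemma 2 gives (4). ∎

### 5.3 Comparison of policies

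**Static placement.** For a PPP on the plane, let each station store an independent, uniformly chosen set of $K$ objects. This is a special case of the placements in [7], and its hit probability is $1-e^{-\alpha N}$. At $N=\alpha^{-3/2}$ this tends to one as $\alpha\to0$. By Theorem 1(b), the hit probability of multi-LRU-All tends to zero, uniformly in time.

On the torus, take $F$ near $(1+\varepsilon)\theta_LNK$. Applying the placement of Theorem 3(i) to the most popular objects gives hit probability $1-O(\varepsilon+1/K)$. Static placement thus degrades gradually across the threshold, whereas multi-LRU-All falls from $1$ to $O(\alpha^{1-\gamma})$.

**Che with CSA.** For uniform popularities, the formula of [1] is an average of terms $1-(1-\alpha)^g$. Here $g$ is the area of the union of the covering cells, in units of one cell. With the estimate $g\le25/9$ used there, it falls below the true value (5) on the plane. Even with exact areas we have $g\le4$, so the formula predicts at most $4\alpha$. In Theorem 3(i) the true long-run value is $1$.

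**multi-LRU-One.** The evaluations in [1, 2] find -One superior under IRM. This ordering can fail, even with equal discs and uniformly distributed users.

**Proposition 4.** *For every $K\ge2$ and $F>K$ there is a periodic set of stations on $\mathbb T_{20}$ with the following property. For Zipf popularities with $\gamma<1$, empty initial caches and a uniformly located user, the hit probability of multi-LRU-All tends to $1$. That of multi-LRU-One never exceeds*

$$
\frac\pi4+\frac{(2400\,\alpha)^{1-\gamma}}{1-\gamma}.
$$

*Proof.* Build a cluster around each of the $100$ points $v$ with even integer coordinates. Place $24$ *outer* stations, equally spaced, on the circle of radius $1/2$ around $v$. Place $\lceil F/(K-1)\rceil$ distinct *inner* stations within $0.005$ of each of the four points $v+(\pm0.3,\pm0.3)$.

Each of the four inner groups can hold the catalogue with $K-1$ slots per station. Since $0.7\sqrt2+0.005<1$, every station of a group covers the corresponding quadrant of $v+[-1,1]^2$. This placement is perfect, so Theorem 2 applies to -All.

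Now consider -One. Inner stations lie within $0.43$ of $v$, and every point of the circle is within $\pi/48<0.07$ of an outer station. A user at distance at least $1/2$ from $v$ is therefore closer to an outer station than to any inner station of that cluster.

So an inner station inserts only for users within $1/2$ of $v$. Such users are covered by all the inner stations of the cluster. Consequently, an object never has more than one inner copy per cluster.

An object held by no outer station is thus visible on at most a fraction $100\pi/400$ of the torus. The outer stations hold at most $2400K$ objects, and (1) bounds their total popularity. ∎

## 6. Conclusions

With disc cells, Zipf exponent below one and a small memory-to-catalogue ratio, multi-LRU-All started from empty caches gains at most a factor of about four in effective memory. This holds for an exponentially long time whatever the station density, and forever on the plane in the range of Theorem 1(b). On a finite lattice network the policy can eventually become perfect. For large $K$ it does so essentially whenever any static placement can, but only after a wait exponential in the catalogue size.

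The constants have not been optimised, so the results give no numerical guarantee at the parameters simulated in [1]. We have also not determined whether the ceiling lasts forever on the plane when $N$ exceeds order $\alpha^{-2}/\log(1/\alpha)$. In that range only Theorem 1(a) applies.

## References

[1] A. Giovanidis and A. Avranas. Spatial multi-LRU caching for wireless networks with coverage overlaps. *ACM SIGMETRICS / IFIP Performance*, 2016. arXiv:1602.07623.

[2] A. Giovanidis and A. Avranas. Spatial multi-LRU: Distributed caching for wireless networks with coverage overlaps. arXiv:1612.04363.

[3] H. Che, Y. Tung and Z. Wang. Hierarchical Web caching systems: Modeling, design and experimental results. *IEEE JSAC*, 20(7), 2002.

[4] E. Leonardi and G. Neglia. Implicit coordination of caches in small cell networks under unknown popularity profiles. *IEEE JSAC*, 36(6), 2018. arXiv:1804.01895.

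[5] G. Neglia, E. Leonardi, G. Ricardo and T. Spyropoulos. A Swiss army knife for caching in small cell networks. arXiv:1912.10149.

[6] N. Golrezaei, K. Shanmugam, A. Dimakis, A. Molisch and G. Caire. FemtoCaching: Wireless video content delivery through distributed caching helpers. *IEEE INFOCOM*, 2012.

[7] B. Błaszczyszyn and A. Giovanidis. Optimal geographic caching in cellular networks. *IEEE ICC*, 2015.

[8] R. Durrett. Oriented percolation in two dimensions. *Annals of Probability*, 12, 1984.

[9] M. Bramson and R. Durrett. A simple proof of the stability criterion of Gray and Griffeath. *Probability Theory and Related Fields*, 80, 1988.

[10] C. H. Papadimitriou. On selecting a satisfying truth assignment. *IEEE FOCS*, 1991.

[11] R. Kershner. The number of circles covering a set. *American Journal of Mathematics*, 61, 1939.

## Appendix A. Contour estimate

This is the classical argument [8], in the form that we need.

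**Lemma 3.** *Let the sites of $\mathbb Z_+^2$ be randomly open or closed. Suppose that every finite set $W$ is entirely closed with probability at most $p^{|W|}$, where $p\le6^{-4}$. Then, with probability at least $1-163p$, an infinite up-right path of open sites starts at the origin.*

*Proof.* Suppose that the origin is open and no such path exists. The set of sites reachable from the origin by open up-right paths is then finite. Take the union of the unit squares centred at these sites. Its outer boundary is a circuit through $(-\frac12,-\frac12)$, of some length $\ell\ge4$. There are at most $3^\ell$ such circuits.

Exactly half of the edges of the circuit have the interior immediately to their left or below them. The site across such an edge is closed, since otherwise it would be reachable. Each site lies across at most two such edges. The circuit thus determines at least $\ell/4$ closed sites.

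The probability that there is no infinite path is therefore at most

$$
p+\sum_{\ell\ge4}\big(3p^{1/4}\big)^\ell\le163p .\qquad∎
$$

## Appendix B. Regular station positions

By (8) and the hypothesis of Theorem 1(b), we have $Nh^{3/2}\le2bc/\alpha$ and $\sqrt N\le\sqrt c/\alpha$. The constant $b$ does not depend on $c$.

*1) Lattice.* A rectangle with sides $s_1$ and $s_2$ contains at most $(s_1+2\eta)(s_2+2\eta)/\eta^2$ lattice points. For sides $6h$ and $7\sqrt h$, this is at most

$$
14Nh^{3/2}+2\sqrt N+4\le\frac1{4\alpha}
$$

when $c$ is small. Every $v\in\mathbb Z^2$ is then regular, and any up-right path will do.

*2) PPP.* Round the centre of a rectangle to a grid of spacing $h$, and its angle to a multiple of $h$. This moves each of its points by at most $2h$. Every rectangle in the definition of regularity at $v$ is thus contained in one of $O(h^{-3})$ fixed rectangles with sides $10h$ and $8\sqrt h$.

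For small $c$, the number of stations in each of these has mean $80Nh^{3/2}/\pi\le1/(8\alpha)$. By (2), for small $\alpha$,

$$
\mathbb P(v\text{ is not regular})\le O(\alpha^{-2})\,e^{-1/(24\alpha)}\le\alpha^{363}.
$$

Regularity of $v$ depends only on the stations in $B(v,5)$. Every finite $W\subset\mathbb Z_+^2$ has at least $|W|/121$ points in one residue class modulo $11$ in both coordinates, and these points are regular independently. Hence all points of $W$ fail to be regular with probability at most $\alpha^{3|W|}$. Lemma 3, with $p=\alpha^3$, gives the required path with probability at least $1-163\alpha^3$.
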